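\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\orgs}{\mathcal{O}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Non-monetary fair scheduling---PSPACE-completeness\\ and a tight approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study organizations that pool identical machines and schedule their jobs fairly according to the Shapley value, in the model of Skowron and Rzadca and with their strategy-proof utility function. The error of a schedule is the Manhattan distance between its utility vector and the fair one, divided by the total fair utility. Skowron and Rzadca proved that guaranteeing error $\frac12-\epsilon$ is NP-hard.

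We determine the exact threshold. In this model all schedules are greedy, and we show that every greedy schedule has error at most $2$. For every $\epsilon>0$, no polynomial algorithm finds a greedy schedule with error at most $2-\epsilon$, unless $\mathrm{P}=\mathrm{PSPACE}$. This holds even if each organization owns one machine and all numbers are written in unary. Under the Exponential Time Hypothesis, time subexponential in the number of organizations does not suffice either.

We also show that the exact problem is PSPACE-complete already for jobs of sizes $1$ and $2$. For unit-size jobs, a case that was left open, it is equivalent to \#P under polynomial-time Turing reductions.
\end{abstract}

\bigskip
\centerline{{\bf Keywords}: fair scheduling, Shapley value, inapproximability,}
\centerline{PSPACE-completeness, greedy algorithms.}

\section{Introduction}

An organization that lends its machines to a consortium expects to be served well when its own load is high. If no payments are made, the scheduler has to measure how useful each member has been and to repay it with priority. Skowron and Rzadca~\cite{SR13} measure this usefulness by the Shapley value~\cite{Shapley}. In their model a schedule is fair if it keeps the utilities of the organizations close to their Shapley values. The definition is recursive: the value of a subcoalition is the utility it would obtain from its own fair schedule.

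For $k$ organizations, the fair schedule can be computed with $3^k$ times polynomially many operations per time step~\cite{SR13}. The same paper shows that computing the Shapley values is NP-hard, and that a $(\frac12-\epsilon)$-approximation of the fair schedule cannot be found in polynomial time unless $\mathrm{P}=\mathrm{NP}$~\cite[Theorems 5.1 and 5.3]{SR13}. Both reductions start from \textsc{SubsetSum} and use exponentially long jobs. For unit-size jobs it gives a randomized approximation scheme and leaves the exact complexity open. These results do not exclude a ratio such as $\frac12$, or an exact pseudo-polynomial algorithm.

Later work on the model evaluates heuristics~\cite{SR14} and adapts them to federated clouds~\cite{PR18}; we know of no improvement of the bounds above. Shapley values also serve as a non-monetary benchmark in fair division~\cite{BLWZ} and in data exchange~\cite{AC}. Computing them is \#P-complete for weighted voting games~\cite{DP} and for matching games~\cite{AK}. In these two classes the value of one coalition is easy to find, and the difficulty lies in averaging. We show that in fair scheduling the recursion is a further source of difficulty, because it can simulate alternating quantifiers.

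\medskip
\noindent\textbf{Results.} For identical machines and the strategy-proof utility of~\cite{SR13} we prove:
\begin{enumerate}
\item Every greedy schedule is a $2$-approximation of the fair schedule (Theorem~\ref{thm:greedy}).
\item For an absolute constant $c$, finding a greedy $(2-c/k)$-approximation is PSPACE-hard under Turing reductions, even with one machine per organization and unary numbers (Theorem~\ref{thm:main}). This is the main result. It raises the bound $\frac12-\epsilon$ to the optimal $2-\epsilon$, under a weaker assumption and without large numbers. Under the Exponential Time Hypothesis (ETH), it also shows that the factor $3^k$ cannot be reduced to $2^{o(k)}$.
\item The exact problem is PSPACE-complete, even for jobs of sizes $1$ and $2$ (Theorem~\ref{thm:exact}).
\item For unit-size jobs the exact problem is equivalent to \#P under Turing reductions (Theorem~\ref{thm:unit}).
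\end{enumerate}

From the reductions of~\cite{SR13} we take the division of time into independent batches, the use of an idle organization as a spare machine, and a last batch of long jobs that dominates the utilities. To get beyond two possible outcomes we prune a self-reduction tree using short lists of candidate answers. This method comes from work on enumerative counting~\cite{CH} and on membership comparable sets~\cite{BKS,Ogihara}. The new ingredients are two kinds of batches that let subcoalitions evaluate a game tree using only short jobs.

\section{Preliminaries}

\textbf{Organizations and schedules.} Let $\orgs$ be a set of $k$ organizations. Each owns some identical machines and a list of sequential jobs. A job has an integer release time $r\ge0$ and an integer size $p\ge1$. Each list is ordered by release time, and its jobs must be started in this order. A \emph{coalition} $C\subseteq\orgs$ runs the jobs of its members on their machines, without preemption. As in~\cite{SR13}, feasible schedules are \emph{greedy}: no machine is idle while a released job waits. Our lower bounds hold even for algorithms that see the whole instance in advance.
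\medskip

\noindent\textbf{Utilities and contributions.} We use the utility $\psi_{sp}$ of~\cite{SR13}. A unit of work done in the slot $[\tau,\tau+1)$ is worth $\max(t-\tau,0)$ at time $t$. Given a schedule for every coalition, let $\psi_u(C,t)$ be the worth of the work done on the jobs of $u$ in the schedule of $C$, and let $v(C,t)=\sum_{u\in C}\psi_u(C,t)$. For a function $g$ on coalitions and $u\in C$, the Shapley value is
\[
\Sh_u(g;C)=\sum_{S\subseteq C\setminus\{u\}}\frac{|S|!\,(|C|-|S|-1)!}{|C|!}\bigl(g(S\cup\{u\})-g(S)\bigr).
\]
This is the expected increase of $g$ caused by $u$ when the members of $C$ arrive in a random order. The \emph{contribution} of $u$ is $\phi_u(C,t)=\Sh_u(v(\cdot,t);C)$, and its \emph{deficit} is $d_u(C,t)=\phi_u(C,t)-\psi_u(C,t)$. The deficits in a coalition sum to zero.
\medskip

\noindent\textbf{Fairness.} Fair schedules are defined by induction on the size of the coalition. Two rules for choosing the jobs that $C$ starts at time $t$ can be read from~\cite{SR13}.
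\begin{itemize}
\item The \emph{priority rule} gives each free machine to an organization with the largest $d_u(C,t)$ among those with a waiting job. This is Algorithm~\textsc{Ref} for $\psi_{sp}$, and it is the rule used in the hardness proofs of~\cite{SR13}.
\item The \emph{distance rule} makes a greedy choice that minimizes $\sum_{u\in C}|d_u(C,t+1)|$. A schedule that is fair in the Manhattan metric according to~\cite[Definitions 3.1 and 3.2]{SR13} obeys this rule, since the choice at time $t$ first affects the utilities at time $t+1$.
\end{itemize}
All our results hold for both rules. The lower bounds hold for every way of breaking ties. In the upper bounds on complexity, ties are broken lexicographically. ``The fair schedule'' means that of the coalition $\orgs$.

\begin{definition}[\cite{SR13}]
A feasible schedule with utility vector $\vec\psi$ at time $t$ is an \emph{$\alpha$-approximation} at $t$ if $\|\vec\psi-\vec\psi^*\|_1\le\alpha\|\vec\psi^*\|_1$, where $\vec\psi^*$ is the utility vector at $t$ of some fair schedule.
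\end{definition}

The time $t$ is a part of the input.
\medskip

\noindent\textbf{Notation.} We write $[\cdot]$ for the truth value of a condition, $\chi_u(C)=[u\in C]$, $\bar\chi_u=1-\chi_u$ and $\chi_R=\prod_{u\in R}\chi_u$. For a family $\mathcal E$ of coalitions, $\one_{\mathcal E}(C)=[C\in\mathcal E]$. If $S\subsetneq C$, $|C|=s$ and $|C\setminus S|=r$, then
\begin{equation}\label{eq:weights}
\Sh_u(\one_{\{S\}};C)=
\begin{cases}\omega_r & \text{if } u\in S,\\ -\omega_{r-1} & \text{if } u\in C\setminus S,\end{cases}
\qquad\text{where }\ \omega_r=\frac{r!\,(s-1-r)!}{s!}.
\end{equation}
The size $s$ will be clear from the context. A 3-CNF formula has at most three literals in each clause.

\section{Fairness of greedy algorithms}

Two greedy schedules can have different total utilities, so the triangle inequality alone does not give the ratio $2$. We show that any surplus of one schedule is covered by the work that the two have in common.

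\begin{theorem}\label{thm:greedy}
Every greedy schedule is a $2$-approximation at every time.
\end{theorem}
\begin{proof}
Let $\sigma$ be a greedy schedule and $\sigma^*$ a fair one, on $m\ge 1$ machines. Let $w_J(\tau)$ and $w^*_J(\tau)$ be the amounts of job $J$ that they process before time $\tau$. Put
\[
X(\tau)=\sum_J w_J(\tau),\quad X^*(\tau)=\sum_J w^*_J(\tau),\quad M(\tau)=\sum_J\min\bigl(w_J(\tau),w^*_J(\tau)\bigr).
\]
We prove by induction that $X(\tau)-X^*(\tau)\le M(\tau)$. This is clear for $\tau=0$. If $\sigma^*$ uses all machines in $[\tau-1,\tau)$, then in this slot the left side does not grow and the right side does not fall.

Otherwise $\sigma^*$ has started every job released before $\tau$. A job with $w_J(\tau)>w_J^*(\tau)$ is then running in $\sigma^*$ during $[\tau-1,\tau)$, so there are fewer than $m$ such jobs. If such a job is released at $r$ and starts in $\sigma^*$ at $s$, then $w_J(\tau)-w^*_J(\tau)\le s-r$. All machines are busy in $\sigma^*$ during $[r,s)$, so $s-r\le X^*(\tau)/m$. Summing over these jobs gives $X(\tau)-M(\tau)\le X^*(\tau)$, which completes the induction.

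It follows that $\sum_J|w_J(\tau)-w^*_J(\tau)|=X(\tau)+X^*(\tau)-2M(\tau)\le2X^*(\tau)$. The worth of $J$ in $\sigma$ at time $t$ is $\sum_{\tau=1}^t w_J(\tau)$, and likewise in $\sigma^*$. Hence $\|\vec\psi-\vec\psi^*\|_1\le2\sum_{\tau=1}^tX^*(\tau)=2\|\vec\psi^*\|_1$.
\end{proof}

\section{Controlling the deficits with short jobs}

In all our constructions each organization owns exactly one machine.

The \emph{loss} $L_u(C,t)$ of $u\in C$ is the utility that $u$ would have if all its jobs started at their release times, minus $\psi_u(C,t)$. Let $L_u(C,t)=0$ for $u\notin C$, and let $L=\sum_uL_u$. The utilities without delays form an additive game, so
\begin{equation}\label{eq:loss}
d_u(C,t)=L_u(C,t)-\Sh_u(L(\cdot,t);C).
\end{equation}
A completed job adds its size times its delay to the loss. A job started on release adds nothing.

We call a time $t$ \emph{calm} if, in every coalition, each job released before $t$ either started on release or is completed by $t$. Let $q_u(C)$ be the number of jobs of $u$ that $C$ leaves waiting at a calm time $t$, and let $q=\sum_uq_u$. By greediness, $q(C)$ does not depend on the choice made at $t$. Exactly these jobs add to the loss between $t$ and $t+1$, one unit each. Thus
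\begin{equation}\label{eq:step}
d_u(C,t+1)=d_u(C,t)+q_u(C)-\Sh_u(q;C).
\end{equation}

\begin{lemma}\label{lem:sign}
Suppose that $\rho\ge1$ jobs in total are released at a calm time $t$, that $d_u(C,t)\ge2\rho$ and that $d_w(C,t)\le-2\rho$. Then under neither rule does $C$ start a job of $w$ at $t$ while leaving a job of $u$ waiting.
\end{lemma}
\begin{proof}
For the priority rule this is immediate. Since $0\le q\le\rho$, Equation~\eqref{eq:step} gives $d_u(C,t+1)\ge0\ge d_w(C,t+1)$ for every choice at $t$. Starting one more job of $u$ and one job fewer of $w$ would therefore lower the distance by $2$.
\end{proof}

A \emph{batch} is a set of jobs together with a time window in which they are released and, in every greedy schedule of every coalition, completed. Our instances are sequences of batches with consecutive windows. Inside a batch we count time from $0$. By~\eqref{eq:loss}, a finished batch adds to each $d_u(C,\cdot)$ an amount that never changes later. We call this amount its \emph{effect}.

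\subsection{Transfers}

For $P\subseteq\orgs$ and $u\notin P$, the \emph{transfer} $\mathrm{Tr}(u,P)$ is the following batch of length $3$. At time $0$ every organization outside $P$ releases a job of size $2$. At time $1$ the organization $u$ releases a job of size $1$.

No coalition has a choice here. The unit job is delayed, by one slot, exactly when $u\in C$ and $P\cap C=\emptyset$, and no other job is delayed. So the effect is zero on the organizations outside $P\cup\{u\}$. In a random order, $u$ increases the loss exactly when it precedes all of $P\cap C$. Hence the effect on $u\in C$ is
\[
h_P(C)=[P\cap C=\emptyset]-\frac1{|P\cap C|+1}.
\]

Every transfer can be undone. Let $U=P\cup\{u\}$, and run $\mathrm{Tr}(w,U\setminus\{w\})$ for all $w\in U$. The total loss is $[\,|U\cap C|=1\,]$, and when it is nonzero it is borne by the only member of $U\cap C$. In this game the members of $U$ are symmetric and all others are null players. So the Shapley value of each organization equals its own loss, and the total effect is zero. Thus the $|P|$ transfers with $w\ne u$ form an \emph{inverse} of $\mathrm{Tr}(u,P)$: they cancel its effect on every organization in every coalition.

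\begin{lemma}\label{lem:poly}
Let $a,b$ be distinct organizations. Let $f=\sum_Rf_R\chi_R$ with integers $f_R$, where $R$ ranges over the subsets of $\orgs\setminus\{a,b\}$ of size at most $4$. One can construct a sequence of $O(\sum_R|f_R|)$ transfers whose effect in every $C\supseteq\{a,b\}$ is $12f(C)$ on $a$ and $-12f(C)$ on $b$. A further $O(\sum_R|f_R|)$ transfers cancel all effects of this sequence.
\end{lemma}
\begin{proof}
The transfer $\mathrm{Tr}(b,\{a\})$ has effect $-\frac12$ on $b$, and so $\frac12$ on $a$. Copies of it or of its inverse give the constant term.

Expanding $[p=0]=(1-1)^p$ and $\frac1{p+1}=\int_0^1(1-x)^p\,dx$ for $p=|P\cap C|$, we get
\[
h_P=\sum_{R\subseteq P}(-1)^{|R|}\frac{|R|}{|R|+1}\,\chi_R .
\]
By M\"obius inversion, for $R\neq\emptyset$,
\[
\chi_R=\frac{|R|+1}{|R|}\sum_{P\subseteq R}(-1)^{|P|}h_P .
\]
For $1\le|R|\le4$, the functions $\pm12\chi_R$ are therefore integer combinations of the $h_P$, $P\subseteq R$, with bounded coefficients. We realize them for $a$ by the transfers $\mathrm{Tr}(a,P)$ and their inverses, which have no effect on $b$. We treat $b$ in the same way. To cancel the sequence we replace each transfer by its inverse.
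\end{proof}

\subsection{Contests}

The second kind of batch turns a single decision into a large change of the loss. Let $W=2h+1$ with $h\ge2$. The \emph{contest} of $a$ against $b$ has length $2h+4$ and consists of the following jobs.
\begin{center}
\begin{tabular}{l|l}
time & released jobs\\\hline
$0$ & size $2$, by every organization except $a$\\
$1$ & size $1$ by $a$, and size $2$ by $b$ (the two \emph{bids})\\
$2$ & size $2$, by every organization except $a$ and $b$\\
$3$ & size $1$ by $a$, listed before the first job of the chain\\
$3,5,\dots,2h+1$ & size $2$ by $a$ (the \emph{chain} of $h$ jobs)\\
$4,6,\dots,2h$ & size $2$, by every organization except $a$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:contest}
The only choice in a contest is made at time $1$ by the coalitions containing $a$ and $b$, each of which starts exactly one bid. Let $\mathcal E$ be the family of those among them that start the bid of $b$. The effect of the contest on $u\in C$ has absolute value at most $2W$. If $C\notin\mathcal E$, it equals $W\cdot\Sh_u(\one_{\mathcal E};C)$.
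\end{lemma}
\begin{proof}
Let $s=|C|$. The jobs released at time $0$ start at once and end at time $2$. There are three cases.

\emph{Case 1: $a\notin C$.} No machine is free at time $1$. If $b\in C$, its bid starts at time $2$ together with $s-1$ other jobs. Nothing else is delayed.

\emph{Case 2: $a\in C$ and the bid of $a$ starts at time $1$.} All machines are free at time $2$. Exactly $s-1$ jobs of size $2$ start then, including the bid of $b$ if $b\in C$. At time $3$ the one free machine must take the unit job of $a$, so the first chain job waits. At each of the times $4,6,\dots,2h$ all machines become free, and they are taken by one chain job and $s-1$ new jobs. The last chain job starts at $2h+2$. Thus every chain job is delayed by one slot.

\emph{Case 3: $C\in\mathcal E$.} The bid of $b$ runs in $[1,3)$. At time $2$ the other $s-1$ machines take the bid of $a$ and the $s-2$ new jobs. Two machines are free at time $3$, so both new jobs of $a$ start. From then on the chain runs on one machine without delay, and the jobs released at even times fit on the other $s-1$ machines.

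Altogether, $a$ loses $2h\chi_a-(2h-1)\one_{\mathcal E}$, $b$ loses $2\chi_b-2\cdot\one_{\mathcal E}$, and the others lose nothing. The total is $2h\chi_a+2\chi_b-W\one_{\mathcal E}$. By~\eqref{eq:loss} the effect on $u$ is
\[
W\cdot\Sh_u(\one_{\mathcal E};C)-\one_{\mathcal E}(C)\bigl((W-2)[u=a]+2[u=b]\bigr),
\]
and both claims follow.
\end{proof}

\section{Complexity of fair scheduling with strategy-proof utility}

We call a quantified Boolean formula \emph{normal} if it has the form $\exists x_1\forall x_2\cdots\exists x_n\,F$, where $n$ is odd, the quantifiers alternate, and $F$ is in 3-CNF. The next proposition makes the fair schedule point to the true one among several formulas.

\begin{proposition}\label{prop:encode}
Let $\Phi_1,\dots,\Phi_K$, $K\ge2$, be normal formulas with $n$ variables each, of which exactly one, $\Phi_{j^*}$, is true. In polynomial time one can construct $k=K+100(n+1)$ organizations, including $o_1,\dots,o_K$, and a sequence of batches with jobs of sizes $1$ and $2$ and of polynomial total length $T$, with the following property. If every $o_j$ releases $k$ jobs at time $T$, then the fair schedule starts the $k$ jobs of $o_{j^*}$ at time $T$.
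\end{proposition}
\begin{proof}
The idea is to represent the nodes of the game trees of the formulas by coalitions, so that moving to a child removes two organizations. We process the trees from the leaves upwards, with one contest per level. Transfers fix the outcome of the contest in all coalitions that do not represent a node of the current level. In the remaining coalitions the outcome is decided by the children, whose Shapley weights dominate those of the deeper nodes.
\medskip

\noindent\emph{Nodes.} A node of level $\ell\in\{0,\dots,n\}$ is a pair $(j,\alpha)$ with $1\le j\le K$ and $\alpha\in\{0,1\}^\ell$. It stands for $\Phi_j$ with $x_1,\dots,x_\ell$ set to $\alpha$. For $\ell<n$ its children are $(j,\alpha0)$ and $(j,\alpha1)$. A node of level $n$ is \emph{marked} if it is true. A node of a smaller level is marked if it has no marked child. By induction, the marked nodes are the true ones on odd levels and the false ones on even levels. In particular, the root of the $j$-th tree is marked if and only if $j\ne j^*$.

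The organizations are $o_1,\dots,o_K$, $a$, $b_0,\dots,b_n$, a pair $y_{i,0},y_{i,1}$ for each variable $x_i$, and enough others to make their number $k$. The node $(j,\alpha)$ of level $\ell$ is represented by
\[
C(j,\alpha)=\orgs\setminus\bigl(\{o_j\}\cup\{b_0,\dots,b_{\ell-1}\}\cup\{y_{1,\alpha_1},\dots,y_{\ell,\alpha_\ell}\}\bigr).
\]
This coalition has size $k-1-2\ell$. Moreover, $C(j',\alpha')\subseteq C(j,\alpha)$ if and only if $j'=j$ and $\alpha'$ extends $\alpha$. Let $\mathcal M_\ell$ be the family of coalitions that represent marked nodes of level $\ell$.
\medskip

\noindent\emph{Batches.} Define
\[
V_\ell=\Bigl(\sum_{j=1}^K\bar\chi_{o_j}-1\Bigr)^2+\sum_{i=1}^{\ell}\bigl(\bar\chi_{y_{i,0}}+\bar\chi_{y_{i,1}}-1\bigr)^2+\sum_{i=0}^{\ell-1}\chi_{b_i}+\sum_{u\in Z_\ell}\bar\chi_u ,
\]
where $Z_\ell$ consists of the organizations other than $a$ and $b_\ell$ that do not occur in the first three terms. To $V_n$ we add one more term for each $j$ and each clause of $\Phi_j$. This term is $\bar\chi_{o_j}$ times one factor per literal of the clause: $\bar\chi_{y_{i,0}}$ for $x_i$, and $\bar\chi_{y_{i,1}}$ for $\neg x_i$.

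The polynomial $V_\ell$ has degree at most $4$, does not involve $a$ or $b_\ell$, and takes nonnegative integer values. Let $C\supseteq\{a,b_\ell\}$. For $\ell<n$ we have $V_\ell(C)=0$ if and only if $C$ represents a node of level $\ell$. Also, $V_n(C)=0$ if and only if $C\in\mathcal M_n$.

Let $W=12k^4+1$. The instance has phases $\ell=n,n-1,\dots,0$, in this order. Phase $\ell$ consists of
\begin{enumerate}
\item the transfers of Lemma~\ref{lem:poly} for $a$, $b_\ell$ and $f=nWV_\ell-k$;
\item the contest of $a$ against $b_\ell$;
\item the transfers that cancel the first step.
\end{enumerate}
All coefficients are polynomially bounded, and so are $T$ and the number of jobs.
\medskip

\noindent\emph{Weights.} We apply~\eqref{eq:weights} only with $k-1-2n\le s\le k$. In this range, for $0\le r\le2n$,
\begin{equation}\label{eq:ratio}
\frac{\omega_{r+1}}{\omega_r}=\frac{r+1}{s-1-r}\le\frac{2n+1}{96n+98}\le\frac1{48}.
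\end{equation}
Since $\omega_2=2/(s(s-1)(s-2))$, $s-2\ge0.9k$ and $12k^4\le W\le13k^4$, we also have
\begin{equation}\label{eq:signal}
24k\le W\omega_2\le36k .
\end{equation}

\noindent\emph{Outcomes of the contests.} Let $\mathcal E_\ell$ be the family from Lemma~\ref{lem:contest} for the contest of phase $\ell$. We prove that $\mathcal E_\ell=\mathcal M_\ell$, assuming this for the earlier phases. Both families consist of coalitions that contain $a$ and $b_\ell$, so fix such a coalition $C$. The transfers of the earlier phases have been cancelled. Hence, when the bids are released, the deficits in $C$ are
\[
d_a=e_a+12nWV_\ell(C)-12k,\qquad d_{b_\ell}=e_b-12nWV_\ell(C)+12k,
\]
where $e_a$ and $e_b$ are the total effects of the earlier contests on $a$ and $b_\ell$. This time is calm and only two jobs are released. By Lemma~\ref{lem:sign}, if one of the two deficits is at least $4$ and the other is at most $-4$, then the bid of the former starts.

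Suppose that $V_\ell(C)\ge1$. As $|e_a|,|e_b|\le2nW$, both $d_a$ and $-d_{b_\ell}$ are at least $10nW-12k\ge4$. So $C\notin\mathcal E_\ell$, and $C\notin\mathcal M_\ell$ as well.

Suppose that $\ell=n$ and $V_n(C)=0$. Then $e_a=e_b=0$, so $C\in\mathcal E_n$, and $C\in\mathcal M_n$ as well.

In the remaining case $C$ represents a node of level $\ell<n$. Let $\mu_i\le2^i$ be the number of its marked descendants of level $\ell+i$. The coalition of each such descendant contains $a$, does not contain $b_\ell$, and has $2i$ members fewer than $C$. The coalition $C$ itself belongs to no family $\mathcal E_{\ell+i}$ with $i\ge1$. Lemma~\ref{lem:contest} and~\eqref{eq:weights} give
\[
e_a=W\sum_{i=1}^{n-\ell}\mu_i\omega_{2i},\qquad -e_b=W\sum_{i=1}^{n-\ell}\mu_i\omega_{2i-1},
\]
and so $0\le e_a\le-e_b$. If the node has a marked child, then $e_a\ge W\omega_2\ge24k$. Hence $d_a\ge12k$ and $d_{b_\ell}\le-12k$, so $C\notin\mathcal E_\ell$. If it has no marked child, then by~\eqref{eq:ratio} and~\eqref{eq:signal},
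\[
-e_b\le W\omega_2\sum_{i\ge2}2^i\,48^{3-2i}\le\frac{W\omega_2}{9}\le4k .
\]
Hence $d_a\le-8k$ and $d_{b_\ell}\ge8k$, so $C\in\mathcal E_\ell$. This proves that $\mathcal E_\ell=\mathcal M_\ell$.
\medskip

\noindent\emph{The grand coalition.} The coalition $\orgs$ belongs to no $\mathcal M_\ell$, so
\[
d_{o_j}(\orgs,T)=W\sum_{\ell=0}^n\Sh_{o_j}(\one_{\mathcal M_\ell};\orgs).
\]
We use~\eqref{eq:weights} with $s=k$ and $r=2\ell+1$. For $j=j^*$, level $0$ adds $(K-1)\omega_1\ge\omega_1$ to the sum. The negative terms from the other levels have total absolute value at most $\sum_{\ell=1}^n2^\ell\omega_{2\ell}\le3\omega_2\le\omega_1/2$.

For $j\ne j^*$, level $0$ adds $(K-2)\omega_1-\omega_0=-(k-K+1)\omega_1\le-\omega_1$. The positive terms from the other levels total at most $K\sum_{\ell=1}^n2^\ell\omega_{2\ell+1}\le3K\omega_3\le\omega_1/2$. Here we used~\eqref{eq:ratio} and $K\omega_2=2K\omega_1/(k-2)\le2\omega_1$.

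Since $W\omega_1\ge12k^2$, we conclude that
\begin{equation}\label{eq:final}
d_{o_{j^*}}(\orgs,T)\ge6k^2,\qquad d_{o_j}(\orgs,T)\le-6k^2\quad\text{for } j\ne j^*.
\end{equation}
The time $T$ is calm, and $Kk\le k^2$ jobs are released at it. By Lemma~\ref{lem:sign}, all $k$ machines go to $o_{j^*}$.
\end{proof}

We will apply the proposition to formulas that verify guesses about one given formula. Let $\Phi=Q_1x_1\cdots Q_\nu x_\nu\,F$, where $F$ is in 3-CNF and has $\mu$ clauses. Deciding such formulas is PSPACE-complete~\cite{SM}. For a binary string $\alpha$ of length at most $\nu$, let $\val(\alpha)$ be the truth value of $\Phi$ with its first $|\alpha|$ variables set to $\alpha$.

\begin{lemma}\label{lem:guess}
Let $\lambda\ge\nu+\mu$, let $X$ be a nonempty set of at most $\lambda$ such strings, and let $g:X\to\{0,1\}$. In time polynomial in $\lambda$ one can construct a normal formula $\Phi[g]$ that is true if and only if $g$ agrees with $\val$ on $X$. Its number of variables depends only on $\lambda$ and is $O(\lambda)$.
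\end{lemma}
\begin{proof}
Consider the formula
\[
\Psi(w)=\forall u_1\exists e_1\cdots\forall u_\nu\exists e_\nu\ \bigl(F(x)=\beta\bigr).
\]
Its free variables $w$ consist of the bit $\beta$ and, for each $i$, two bits that select $x_i$ from among $0,1,u_i,e_i$. Each claim $\val(\alpha)=\beta$ is equivalent to $\Psi(w)$ for a suitable $w$. For $i\le|\alpha|$ we select $\alpha_i$. For larger $i$, if $\beta=1$, we select $u_i$ when $Q_i=\forall$ and $e_i$ when $Q_i=\exists$; if $\beta=0$, we do the opposite. The condition $F(x)=\beta$ is a circuit of size $O(\lambda)$. With one innermost existential variable per gate it becomes a 3-CNF formula.

Let $w^1,\dots,w^m$ encode the claims $\val(\alpha)=g(\alpha)$, $\alpha\in X$. Take the formula with the prefix $\forall s_1\dots s_m\,\exists r_1\dots r_{m+1}\,\exists t_1\dots t_m\,\exists w$ followed by
\[
\Psi(w)\wedge r_1\wedge\bigwedge_{i=1}^m\Bigl((r_i\wedge s_i\to t_i)\wedge(r_i\wedge\neg s_i\to r_{i+1})\wedge(t_i\to w=w^i)\Bigr).
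\]
The conditions after $\Psi(w)$ can always be satisfied. They force $w=w^i$ for the first $i$ with $s_i=1$, and leave $w$ free if there is no such $i$. So the formula is true if and only if all $\Psi(w^i)$ are. These conditions are conjunctions of clauses with at most three literals. It remains to move the quantifiers of $\Psi$ to the end of the prefix and to insert unused variables.
\end{proof}

\begin{theorem}\label{thm:exact}
It is PSPACE-complete to decide whether a given job starts at a given time in the fair schedule. The same holds for deciding whether a contribution $\phi_u(\orgs,t)$ exceeds a given number. Both problems remain hard if each organization owns one machine, all jobs have size $1$ or $2$, and all times are written in unary.
\end{theorem}
\begin{proof}
Let $X$ contain only the empty string. Lemma~\ref{lem:guess} gives normal formulas $\Phi_1$ and $\Phi_2$ equivalent to $\Phi$ and to $\neg\Phi$. Apply Proposition~\ref{prop:encode} with unit-size jobs at time $T$. Those of $o_1$ start at $T$ if and only if $\Phi$ is true. By~\eqref{eq:final}, this is also equivalent to $\phi_{o_1}(\orgs,T)>\psi_{o_1}(\orgs,T)$. The right side can be computed in polynomial time, because transfers involve no choices and contests never delay the jobs of $o_1$.

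For membership, build the schedule of $C$ by moving from one time at which a job can start to the next. There are at most as many such times as jobs. To apply the rule, enumerate the coalitions $S\subsetneq C$ and recompute each of their schedules recursively, reusing space. For the distance rule, also enumerate the possible choices. The recursion has depth at most $k$. Each call stores one partial schedule and polynomially many numbers of polynomial length.
\end{proof}

We now prove the main result. A reduction with only two possible outcomes does not suffice, since an algorithm can split the machines between them and achieve a ratio close to $1$. We therefore use many outcomes. A ratio below $2$ then yields a short list that contains the right one, and such lists are enough to evaluate a formula. We use ETH in the form given by the sparsification lemma~\cite{IPZ}: satisfiability of 3-CNF formulas with $\nu$ variables and $\mu$ clauses cannot be decided in time $2^{o(\nu+\mu)}$.

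\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $k_0$ be any constant. Suppose that an algorithm $\mathcal A$ returns a greedy $(2-c/k)$-approximation for every instance that has $k\ge k_0$ organizations with one machine each and all numbers written in unary.
\begin{enumerate}
\item If $\mathcal A$ runs in polynomial time, then $\mathrm{P}=\mathrm{PSPACE}$.
\item If $\mathcal A$ runs in time $2^{o(k)}$ times a polynomial, then ETH fails.
\end{enumerate}
In particular, both conclusions hold for the ratio $2-\epsilon$, for every fixed $\epsilon>0$.
\end{theorem}
\begin{proof}
We use $\mathcal A$ to evaluate a formula $\Phi$ as above. For a parameter $\lambda$, let $K=3\lambda$ and let $n$ be the number of variables in Lemma~\ref{lem:guess}. Then $k=K+100(n+1)\le c_0\lambda$ for an absolute integer constant $c_0\ge1$. We set $c=4c_0$ and $\lambda=\max(\nu+\mu,k_0,c)$.
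\medskip

\noindent\emph{From a schedule to a short list.} Suppose that we have $K$ normal formulas with $n$ variables, of which only the $j^*$-th is true. Build the instance of Proposition~\ref{prop:encode}, where the jobs released at $T$ have size $H=32kT$, and run $\mathcal A$ for the time $T+H$. All numbers are polynomially bounded.

Every greedy schedule starts exactly $k$ long jobs at $T$. At time $T+H$ these are worth $B=kH(H+1)/2$ in total, and the other long jobs are worth nothing. The jobs released before $T$ are worth at most
\begin{equation}\label{eq:early}
A:=kT(T+H)\le\frac{H^2}{16}\le\frac B{8k}.
\end{equation}
Let $\kappa_j$ be the number of jobs of $o_j$ that $\mathcal A$ starts at $T$. The fair schedule starts only those of $o_{j^*}$, so
\[
2B\Bigl(1-\frac{\kappa_{j^*}}k\Bigr)-2A\le\|\vec\psi-\vec\psi^*\|_1\le\Bigl(2-\frac ck\Bigr)(B+A).
\]
This gives $2\kappa_{j^*}\ge c-4kA/B\ge c-\frac12$, and hence $\kappa_{j^*}\ge c_0$. As $\sum_j\kappa_j=k\le c_0\lambda$, the set $\{j:\kappa_j\ge c_0\}$ has at most $\lambda$ elements and contains $j^*$. We call this procedure the \emph{filter}. It also applies to fewer than $K$ formulas, after padding with false ones.
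\medskip

\noindent\emph{From short lists to the value of $\Phi$.} We maintain a set $X$ of at most $\lambda-1$ strings, none a prefix of another, and a list of at most $\lambda$ pairs $(g,\gamma)$ with $g:X\to\{0,1\}$ and $\gamma\in\{0,1\}$. The functions $g$ on the list are distinct. One of the pairs is \emph{correct}: its $g$ agrees with $\val$, and its $\gamma$ is the value of $\Phi$. Initially $X$ contains only the empty string, and the list has the two pairs in which the value of $g$ equals $\gamma$.

If the list has one pair, we are done. If all strings in $X$ have length $\nu$, we evaluate $F$ on them and so identify the correct pair. Otherwise we perform the following round.
\begin{enumerate}
\item Replace a shortest string $\alpha\in X$ by $\alpha0$ and $\alpha1$. Replace each pair $(g,\gamma)$ by all pairs $(g',\gamma)$ such that $g'$ agrees with $g$ on the other strings, and $g'(\alpha0)$ and $g'(\alpha1)$ yield $g(\alpha)$ under the quantifier $Q_{|\alpha|+1}$. There are now at most $3\lambda$ pairs. Their functions are distinct, because $g'$ determines $g$, and one pair is correct.
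\item Exactly one of the formulas $\Phi[g']$ is true. Apply the filter to them, and keep the at most $\lambda$ pairs that it selects.
\item Restrict the functions to a subset of $X$ of size at most $\lambda-1$ on which they are still distinct (cf.~Bondy~\cite{Bondy}). To find it, start from the empty set. While two functions have the same restriction, add a string on which they differ. Each addition increases the number of distinct restrictions.
\end{enumerate}
A round preserves the invariant. While the shortest strings in $X$ have length $\ell$, each round removes at least one of them and creates only longer strings. So there are at most $\nu\lambda$ rounds.

Thus $\Phi$ is evaluated with polynomially many calls to $\mathcal A$, on instances of polynomial size with $k=O(\nu+\mu)$. This proves the first claim. Taking all quantifiers of $\Phi$ existential proves the second. For the last claim, take $k_0\ge c/\epsilon$.
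\end{proof}

Theorems~\ref{thm:greedy} and~\ref{thm:main} concern greedy schedules, as the model requires. If an algorithm may return an arbitrary vector as an estimate of $\vec\psi^*$, the threshold is exactly $1$. The zero vector has relative error $1$. For the lower bound, take $K=2$ as in Theorem~\ref{thm:exact}, with long jobs of size $H=32kT$. By~\eqref{eq:early}, an estimate with relative error at most $1-1/k$ lies within $(1-1/k)(B+A)+A<B$ of the vector that gives $B$ to $o_{j^*}$ and nothing to the others. The two candidate vectors are at distance $2B$, so the estimate determines $j^*$. Finding such an estimate is therefore PSPACE-hard, and unused variables make $k$ as large as we wish.

\subsection{Special case: jobs of size one}

The jobs of size $2$ in Theorem~\ref{thm:exact} make the value of a coalition depend on its decisions. With unit-size jobs this dependence disappears, and the problem becomes one of counting.

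\begin{theorem}\label{thm:unit}
For unit-size jobs, the contributions and the fair schedule can be computed in polynomial time with a \#P oracle. Computing either of them is \#P-hard under Turing reductions, even if each organization owns one machine and all times are written in unary.
\end{theorem}
\begin{proof}
For unit-size jobs all greedy schedules of a coalition have the same value~\cite[Proposition 5.4]{SR13}, so $v(C,t)$ is computable in polynomial time. Hence $k!\,\phi_u(\orgs,t)$ is a difference of two \#P functions, and we can simulate the rule for $\orgs$ alone. The distance rule asks for bounded integers $n_u$ with a given sum that minimize $\sum_u|e_u-n_u|$ for known numbers $e_u$. These are found by dynamic programming.

For hardness, let $F$ and $G$ be 3-CNF formulas on the same $n\ge5$ variables, with different numbers $\#F$ and $\#G$ of satisfying assignments. We show how to decide whether $\#F>\#G$. This suffices to count satisfying assignments, which is \#P-complete~\cite{Valiant}. Indeed, one can run a binary search that compares twice the unknown count with odd numbers. Circuits with these counts are converted to 3-CNF parsimoniously and padded with variables fixed by unit clauses.

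The organizations are $a$, $b$, $z$ and the $2n$ literals, so $k=2n+3\ge13$. We associate with $F$ the following linear forms: $\pm(\chi_b-\chi_z)$; for each variable $x$, the forms $\pm(\chi_x+\chi_{\neg x}-\chi_a-\chi_b)$; and for each clause with $i$ distinct literals, the sum of their indicators minus the sum of the first $i$ of $\chi_a,\chi_b,\chi_z$. All forms have coefficients in $\{-1,0,1\}$ and vanish on $\orgs$. Let $\mathcal S_F$ be the family of coalitions that consist of $a$ and the true literals of a satisfying assignment. A coalition containing $a$ makes all forms nonnegative if and only if it belongs to $\mathcal S_F\cup\{\orgs\}$.

For $\eta\in\{0,1\}$ we define a batch $\mathrm{B}(F,\eta)$. For each form $\Lambda=\sum_u\lambda_u\chi_u$ it has two slots. Each organization $u$ releases $1+\lambda_u$ jobs in the first and $1-\lambda_u$ jobs in the second. After these pairs comes one slot in which $a$ releases $\eta$ jobs and everyone else releases one. The last slot has no releases.

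The two slots of $\Lambda$ change the number $Q$ of waiting jobs of a coalition $C$ to
\[
\max\bigl(\max(Q+\Lambda(C),0)-\Lambda(C),\,0\bigr)=\max(Q,-\Lambda(C)).
\]
After all pairs we thus have $Q\le|C|$, and $Q=0$ if and only if all forms are nonnegative on $C$. The next slot leaves $\max(Q-(1-\eta)\chi_a(C),0)$ jobs waiting, and the last slot completes them. The loss of $C$ is the number of waiting jobs summed over all slots. So the loss in $\mathrm{B}(F,1)$ exceeds the loss in $\mathrm{B}(F,0)$ by
\[
\chi_a-\one_{\{\orgs\}}-\one_{\mathcal S_F}.
\]

In $\orgs$ no job ever waits. The effect of such a batch in $\orgs$ is therefore minus the Shapley value of its loss, a vector whose entries sum to zero. Rename the organizations by the $k-1$ nontrivial powers of a cyclic permutation. The resulting $k-1$ batches together have the opposite effect in $\orgs$; we call them the inverse. Now run $\mathrm{B}(F,1)$, the inverse of $\mathrm{B}(F,0)$, then $\mathrm{B}(G,0)$ and the inverse of $\mathrm{B}(G,1)$. At the final time $T$,
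\[
d_u:=d_u(\orgs,T)=\Sh_u(\one_{\mathcal S_F};\orgs)-\Sh_u(\one_{\mathcal S_G};\orgs).
\]
All coalitions in $\mathcal S_F\cup\mathcal S_G$ have size $n+1$, contain $a$ and omit $b$. By~\eqref{eq:weights}, $d_a$ has the sign of $\#F-\#G$, and $d_b$ has the opposite sign. The utilities in $\orgs$ are known, so computing the contributions is \#P-hard.

It remains to read the sign from the schedule. For the priority rule, let $a$ and $b$ release $k$ jobs each at time $T$. The one with the larger deficit takes all machines.

For the distance rule, first note that $|d_u|\le2/k<1/6$ for all $u$. Indeed, in a random order $u$ can raise $\one_{\mathcal S_F}$ or $\one_{\mathcal S_G}$ only from position $n+1$, and lower it only from position $n+2$. At time $T$ let $a$ and $b$ release two jobs each, $z$ none, and every literal one. Exactly one job must wait in $\orgs$. In~\eqref{eq:step} we have
\[
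q=\max(\chi_a+\chi_b-\chi_z,0)=\chi_a+\chi_b-\chi_a\chi_z-\chi_b\chi_z+\chi_a\chi_b\chi_z .
\]
So $\Sh_u(q;\orgs)$ is $5/6$ for $a$ and $b$, and $0$ for the literals. Put $\xi_u=d_u-\Sh_u(q;\orgs)$. The rule delays a job of an organization $u\neq z$ that minimizes $|\xi_u+1|-|\xi_u|$. This expression is nondecreasing in $\xi_u$, and strictly increasing on $[-1,0]$. We have $\xi_a,\xi_b\in(-1,-2/3)$, while $\xi_u>-1/6$ for the literals. Hence a job of $b$ waits if and only if $\#F>\#G$.
\end{proof}

\section{Conclusions}

For identical machines and the strategy-proof utility, the best constant ratio that a polynomial algorithm can guarantee with a greedy schedule is exactly $2$, unless $\mathrm{P}=\mathrm{PSPACE}$. Every greedy algorithm attains this ratio. An explanation of the good behavior of heuristics in simulations~\cite{SR13,SR14,PR18} must therefore use properties of the workloads, or another measure of error. For the exact problem, allowing jobs of size $2$ raises the complexity from \#P to PSPACE.

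Two questions remain. Our inapproximability proof uses polynomially long jobs in its last batch, so it does not determine the best ratio when all sizes are bounded by a constant. Also, we do not know whether the term $c/k$ in Theorem~\ref{thm:main} can be replaced by a smaller function of $k$.

\end{document}
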